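# Sharp Error Bounds for Conditional Generation with Multi-Speed Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional diffusion models are often trained with noise on the condition as well as on the target. Batzolis, Stanczuk, Schönlieb and Etmann proved that training with a clean condition is consistent. They also proved, for smooth positive densities on a compact set, that the score error caused by diffusing the condition vanishes with its diffusion speed. We extend consistency to every data distribution and determine how fast the condition may diffuse. Suppose that the condition has dimension $m$, carries Gaussian observation noise of variance $\tau^2$, and is diffused up to variance $\sigma^2$. We show that the worst-case total variation bias of the multi-speed sampler is $\min(1,m\sigma^2/\tau^2)$ up to absolute constants, for every schedule. Sampling from the same network with the clean condition reduces the bias to $O(\sqrt m\,\sigma^2/\tau^2)$. The resulting threshold $\sigma\asymp\tau m^{-1/4}$ is optimal among all procedures that see only the learned conditional score and the observation.

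## 1. Introduction

Conditional generative modelling aims to sample a target $x$ given an observation $y$, using only examples of such pairs. Score-based diffusion models [1] do this by learning the conditional score of a noisy target and integrating a reverse-time SDE.

Batzolis et al. [2] study a family of estimators for this score. The *conditional denoising estimator* (CDE) leaves $y$ clean. The *conditional multi-speed diffusive estimator* (CMDE) diffuses $y$ at its own speed, and reduces to CDE at speed zero. Their Theorem 1 and Corollary 1 show that CDE has the right minimizer, and that it is consistent for a compact, correctly specified model. Their Theorem 3 treats positive speeds: for a positive $C^2$ density on a compact set, the error in the score tends to zero with the speed. This leaves open how large the error in the *samples* is, and which speeds are safe in high dimension.

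Later work gives statistical rates for CDE [3, 4, 5], all at speed zero. For positive speeds, [6] describes the trade-off between accuracy and robustness, [7] evaluates the error for jointly Gaussian data, and [8] analyses perturbed class embeddings for linear denoisers. The general tool for inexact scores is a Kullback–Leibler bound by the mean squared score error [9, 10, 11]. For a sampler under linear constraints, [12] controls that error by a conditional mutual information. We will see that for CMDE the mean squared error gives only the square root of the true bias.

**This paper makes the following contributions:**

1. We extend the consistency results of [2] to CMDE and remove all assumptions on the data (Theorem 1 and Corollary 1).
2. Our main result determines the worst-case bias of CMDE up to absolute constants, for every schedule and every dimension of the condition (Theorems 2 and 3).
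3. We show that using the clean condition at sampling time raises the admissible noise level from $\tau m^{-1/2}$ to $\tau m^{-1/4}$, without retraining (Theorem 4).
4. We show that no use of the learned conditional score can pass the latter threshold (Theorem 5).

## 2. Notation

- **Data and noise.** The pair $(X,Y)$ takes values in $\mathbb R^d\times\mathbb R^m$. We set $X_t=X+W_t$ and $Y^u=Y+B_u$, where $W,B$ are Brownian motions independent of each other and of the data.
- **Gaussians.** $\varphi_t$ is the density of $\mathcal N(0,tI)$, and $\Phi$ is the standard normal distribution function.
- **Scores.** The denoising target is $D_t=-W_t/t$. For $u\ge0$, let $s_u(x,y,t)=\nabla_x\ln p_{X_t|Y^u}(x|y)$, so that
$$s_u(X_t,Y^u,t)=\mathbb E[D_t\mid X_t,Y^u].$$
The true conditional score is $s_0$.
- **Norms.** $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|_p$ is the $L^p$ norm. We fix $0<t_0<T<\infty$, and for a process $G_t$ write
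$$\|G_t\|_*^2=\frac12\int_{t_0}^T\mathbb E|G_t|^2\,dt.$$

## 3. Methods

### 3.1. Background: Multi-speed diffusion

We use the variance-exploding SDE with likelihood weighting, which is the setting of the experiments in [2]. Time is measured by the variance of the noise on $x$. A *schedule* is a continuous function $v:[t_0,T]\to[0,\infty)$ giving the variance of the noise on $y$. We write $\sigma^2=\max_t v(t)$, so CDE is the case $\sigma=0$.

A *network* is a continuous map $s(x,y,t)\in\mathbb R^d$ that is Lipschitz in $x$, uniformly in $(y,t)$, and satisfies $|s(0,y,t)|\le C(1+|y|)$. It is trained on the loss
$$\mathcal L(s)=\|s(X_t,Y^{v(t)},t)-D_t\|_*^2.$$
The objective in [2] has a second summand for the score in $y$, which their sampler does not use. The *optimization error* and the *approximation error* are
$$\mathcal E(s)=\|(s-s_{v(t)})(X_t,Y^{v(t)},t)\|_*^2,\qquad \mathcal A=\|s_{v(t)}(X_t,Y^{v(t)},t)-s_0(X_t,Y,t)\|_*^2.$$
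Thus $\mathcal E(s)$ is the excess of $\mathcal L(s)$ over its unconstrained minimum.

Given $y$, the sampler starts from $\pi=\mathcal N(0,TI)$ and solves
$$dx=-s(x,\hat y_t,t)\,dt+d\bar w,\qquad \hat y_t=y+\sqrt{v(t)}\,Z_t, \tag{1}$$
from $T$ down to $t_0$. A *noise rule* is any jointly measurable process $(Z_t)$ with $\mathcal N(0,I)$ marginals, independent of everything else. The rule of [2] takes a fresh draw on each cell of a time grid. Keeping one draw throughout is also allowed.

The sampling error and the initialization error are
$$\operatorname{Err}(s)=\mathbb E_Y\,\mathrm{TV}\big(\mathrm{Law}(X_{t_0}|Y),\mathrm{Law}(\text{output}\,|Y)\big),\qquad \iota=\mathbb E_Y\,\mathrm{TV}\big(\mathrm{Law}(X_T|Y),\pi\big).$$

### 3.2. Conditional generation

#### 3.2.1. Consistency for arbitrary data

We begin with qualitative statements. They cover noiseless inpainting and super-resolution, where $(X,Y)$ has no density.

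**Theorem 1.** *Let $(X,Y)$ have any distribution.*

*(a) For every schedule and every network,*
$$\mathcal L(s)-\|D_t-s_0(X_t,Y,t)\|_*^2=\|s(X_t,Y^{v(t)},t)-s_0(X_t,Y,t)\|_*^2=\mathcal E(s)+\mathcal A.$$

*(b) $\mathcal A\to0$ as $\sigma\to0$. Moreover, for every $t>0$, every $x$, and almost every $y$ under the law of $Y$,*
$$\lim_{u\to0}\mathbb E|s_u(x,y+B_u,t)-s_0(x,y,t)|^2=0.$$

Part (a) uses Vincent's argument [13], and at $\sigma=0$ it is Theorem 1 of [2]. Part (b) gives the conclusion of their Theorem 3, for almost every $y$, with none of its hypotheses.

**Corollary 1.** *Let $\mathcal S_n$ be increasing finite classes of networks bounded by $b_n\ge1$, with $b_n^4\ln(2|\mathcal S_n|)/n\to0$. Suppose that their union is dense in $L^2$ of every finite Borel measure. Let $\hat s_n$ minimize over $\mathcal S_n$ the $n$-sample Monte Carlo approximation of $\mathcal L$, for a schedule with $\sigma_n\to0$. Then, for every distribution of $(X,Y)$ and every noise rule,*
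$$\mathbb E[\mathcal E(\hat s_n)+\mathcal A]\to0,\qquad \limsup_n\mathbb E\operatorname{Err}(\hat s_n)\le\iota.$$

Clipped ReLU networks with rational weights, enumerated slowly enough, form such classes. Both results are proved in Appendix A.2.

#### 3.2.2. Sampling with a diffused condition

For a rate we assume regularity in $y$ only.

**Assumption 1.** There are a random vector $S\in L^4$ and a random variable $H\in L^2$, defined jointly with the data, such that
$$\mathbb E\nabla_y\psi(X,Y)=-\mathbb E[\psi(X,Y)S],\qquad \mathbb E\Delta_y\psi(X,Y)=\mathbb E[\psi(X,Y)H]$$
for all bounded smooth $\psi$ with bounded derivatives.

For a positive $C^2$ likelihood on $\mathbb R^m$, one can take $S=\nabla_y\ln p(Y|X)$ and $H=\Delta_yp(Y|X)/p(Y|X)$, provided the moments are finite.

Our main example is the class $\mathcal G(m,\tau)$ of noisy inverse problems
$$Y=F+\tau N,\qquad N\sim\mathcal N(0,I_m)\text{ independent of }(X,F).$$
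The law of $(X,F)$ is arbitrary, so any prior and any forward operator, possibly nonlinear or random, is allowed. Gaussian integration by parts gives Assumption 1 with $S=-N/\tau$ and $H=(|N|^2-m)/\tau^2$.

**Theorem 2.** *Under Assumption 1, $\mathcal A\le\frac12\sigma^2\mathbb E|S|^2$. For every schedule, network and noise rule,*
$$\operatorname{Err}(s)\le\iota+2\sqrt{\mathcal E(s)}+\sigma^2\big(\|H\|_2+\|S\|_4^2\big).$$
*On $\mathcal G(m,\tau)$,*
$$\operatorname{Err}(s)\le\iota+2\sqrt{\mathcal E(s)}+\frac{2m\sigma^2}{\tau^2}.$$

The proof is in Appendix A.3. The bias term does not depend on $d$, $t_0$ or $T$. Inserting our bound on $\mathcal A$ into the usual Girsanov–Pinsker argument would give a bias of order $\sqrt m\,\sigma/\tau$. Theorem 2 gives its square, because the first-order effect of the noise cancels in the law of the output.

There is no further cancellation. For a law in $\mathcal G(m,\tau)$ with bounded $X$, the exact minimizer $s_{v(t)}$ is a network. Let $\operatorname{Bias}(m,\tau,v)$ be the supremum of $\operatorname{Err}(s_{v(t)})-\iota$ over all $d$, all such laws and all noise rules.

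**Theorem 3.** *For every $m\ge1$, every $\tau>0$ and every schedule,*
$$\frac1{500}\min\Big(1,\frac{m\sigma^2}{\tau^2}\Big)\le\operatorname{Bias}(m,\tau,v)\le\min\Big(1,\frac{2m\sigma^2}{\tau^2}\Big).$$
*Moreover, $\operatorname{Bias}(m,\tau,v)\to1$ when $m\sigma^2/(\tau^2+\sigma^2)\to\infty$. The lower bounds already hold for fresh draws on a sufficiently fine grid.*

The proof is in Appendix A.4. In the construction, one outcome says nothing about the observation noise, and it competes with many outcomes that each determine this noise. Redrawing $\hat y_t$ shifts probability towards the first outcome.

#### 3.2.3. Sampling with the clean condition

One can keep the multi-speed training and put $\hat y_t=y$ in (1). Augmenting a condition during training only is a familiar practice; see, for example, [14]. Write $\operatorname{Err}^{\rm clean}$ for the error of this sampler.

**Theorem 4.** *On $\mathcal G(m,\tau)$, if $\sqrt m\,\sigma^2/\tau^2\le1/4$, then every network satisfies*
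$$\operatorname{Err}^{\rm clean}(s)\le\iota+\sqrt{\mathcal E(s)}+\frac{2\sqrt m\,\sigma^2}{\tau^2}.$$

The proof is in Appendix A.5. Here $\mathcal E(s)$ is still measured on diffused conditions, so no accuracy on clean ones is assumed. In the range $m^{-1/2}\ll\sigma/\tau\ll m^{-1/4}$, the original sampler can have bias tending to one, while the clean sampler has bias tending to zero uniformly.

Beyond this range, a small loss no longer determines the posterior.

**Theorem 5.** *Let $m\to\infty$, with $\tau$ and $v$ depending on $m$ so that $\sqrt m\,\sigma^2/\tau^2\to\infty$. For each $m$ there are two laws $P_0,P_1\in\mathcal G(m,\tau)$, with the same $X$-marginal and the same $Y$-marginal, and one network $s$, such that $\mathcal E(s)\to0$ and $\iota\to0$ under both laws, while*
$$\mathbb E_Y\,\mathrm{TV}\big(P_0(X_{t_0}\in\cdot\,|Y),\,P_1(X_{t_0}\in\cdot\,|Y)\big)\to1.$$
*Hence every procedure that sees the data distribution only through $s$ and $y$ has sampling error at least $\frac12-o(1)$ under one of the two laws.*

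The proof is in Appendix A.6.

## 4. Comparison with state-of-the-art

To our knowledge, Theorem 3 of [2], repeated in [15], was the best general guarantee for the approximation error of CMDE. The table compares it with our bounds.

| Result | Data | Bias | Uniformly vanishing when |
|---|---|---|---|
| [2, Theorem 3] | positive $C^2$ density, compact set | $o(1)$, score only | not quantified |
| Method of [9, 10], with our bound on $\mathcal A$ | $\mathcal G(m,\tau)$ | $O(\sqrt m\,\sigma/\tau)$ | $\sigma\ll\tau m^{-1/2}$ |
| Theorems 2 and 3 | $\mathcal G(m,\tau)$ | $\Theta(\min(1,m\sigma^2/\tau^2))$ | $\sigma\ll\tau m^{-1/2}$, sharp |
| Theorems 4 and 5 | $\mathcal G(m,\tau)$ | $O(\sqrt m\,\sigma^2/\tau^2)$ | $\sigma\ll\tau m^{-1/4}$, optimal threshold |

The rates in [3, 4, 5] concern the optimization error at $\sigma=0$ over smoothness classes. We do not improve those rates. Our bounds hold for every network and take $\mathcal E(s)$ as an input.

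## 5. Conclusions and future work

Multi-speed training is consistent for every data distribution as the speed tends to zero. For noisy inverse problems, uniform accuracy has two thresholds: $\tau m^{-1/2}$ for the original sampler, and $\tau m^{-1/4}$ for the best use of the learned conditional score.

Our rates require Assumption 1, so for noiseless observations we prove convergence only. We do not treat time discretization or corrector steps. The lower bounds use targets of very large dimension, and the worst case for a fixed $d$ remains open.

## A. Proofs

### A.1. Stochastic calculus

We use two classical facts.

*Time reversal* [16]. Let $(X,V)$ be independent of $W$. Given $V$, the process $X_t$, run backwards on a compact interval of positive times, solves $dx=-\nabla\ln p_{X_t|V}(x)\,dt+d\bar w$.

*Girsanov's theorem* [17, Chapter 7], localized to balls. Let $P,Q$ be the path laws of non-exploding solutions of $dx=-b\,dt+d\bar w$ and $dx=-b'\,dt+d\bar w$, with the same initial law. Suppose that on each ball both drifts are bounded by a square-integrable function of $t$. Then
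$$\ln\frac{dQ}{dP}=\mathcal I(b'-b)-\frac12\int_{t_0}^T|b'-b|^2dt,$$
where $\mathcal I$ is the Itô integral against the reverse-time Brownian motion under $P$. In particular, $\mathrm{KL}(P\|Q)=\frac12\mathbb E_P\int|b'-b|^2dt$ when the right side is finite. The same holds up to a stopping time.

The first lemma is a form of the filtering equation [17, Chapter 8].

**Lemma 1.** *Let $(X,V,G)$ be independent of $W$, where $G$ is a square-integrable random vector. Put*
$$g(x,t)=\frac{\mathbb E[G\varphi_t(x-X)\mid V]}{\mathbb E[\varphi_t(x-X)\mid V]},\qquad g_t=g(X_t,t)=\mathbb E[G\mid X_t,V].$$
*For $0<a<b$, with gradients evaluated at $(X_t,t)$,*
$$\int_a^b\mathbb E|\nabla g|^2dt=\mathbb E|g_a-g_b|^2\le\mathbb E|G|^2,\qquad \int_a^b\mathbb E\big|\nabla\tfrac12|g|^2\big|^2dt\le\tfrac16\mathbb E|G|^4.$$

*Proof.* The numerator and denominator of $g$ solve the heat equation, so $\partial_tg=\frac12\Delta g+\nabla\ln p_{X_t|V}\cdot\nabla g$. Time reversal and Itô's formula give $dg_t=\sum_k\partial_kg\,d\bar w_k$. Also $g_t=\mathbb E[G\mid V,(X_r)_{r\ge t}]$, so this is an $L^2$ martingale as $t$ decreases. The Itô isometry gives the first claim.

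In reverse time, the drift of $|g_t|^4$ is
$$\sum_k\big(2|g|^2|\partial_kg|^2+4(g\cdot\partial_kg)^2\big)\ge6\sum_k(g\cdot\partial_kg)^2.$$
Localize, and use $\mathbb E|g_\theta|^4\le\mathbb E|G|^4$ at stopping times $\theta$. This gives the second claim. ∎

The next lemma separates the mean of a random drift from its fluctuations. Related cancellations are exploited for other samplers in [18, 19].

**Lemma 2.** *Let $\bar s(x,y,t)=\mathbb E\,s(x,y+B_{v(t)},t)$. For every data distribution and every noise rule,*
$$\operatorname{Err}(s)\le\iota+\tfrac1{\sqrt2}\|(\bar s-s_0)(X_t,Y,t)\|_*+\|s(X_t,Y^{v(t)},t)-s_0(X_t,Y,t)\|_*^2.$$

*Proof.* At a cost of $\iota$, start (1) from $\mathrm{Law}(X_T|Y=y)$. Let $P_y$ be the true reverse path law, and let $Q_{y,Z}$ be the law of (1) given the process $Z$. Put $e_Z=s(x,\hat y_t,t)-s_0(x,y,t)$ and $L_Z=dQ_{y,Z}/dP_y$. The sampler has density $\mathbb E_ZL_Z$ with respect to $P_y$.

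Since $1-L_Z\le-\ln L_Z$, Girsanov's theorem and the stochastic Fubini theorem give
$$\mathrm{TV}(P_y,\mathbb E_ZQ_{y,Z})=\mathbb E_{P_y}(1-\mathbb E_ZL_Z)_+\le\mathbb E_{P_y}\big(-\mathcal I(\mathbb E_Ze_Z)\big)_++\frac12\mathbb E_{P_y}\mathbb E_Z\int|e_Z|^2dt.$$
Fubini applies because $e_Z$ is square-integrable for almost every $y$. We have $\mathbb E_Ze_Z=\bar s-s_0$. The Itô integral is centred, so the mean of its negative part is at most half its $L^2$ norm. Average over $y$ and use the Itô isometry. ∎

### A.2. Consistency

*Proof of Theorem 1.* (a) We have $s_0(X_t,Y,t)=\mathbb E[D_t\mid X_t,Y,B]$. Its conditional expectation given $(X_t,Y^u)$ is $s_u(X_t,Y^u,t)$. Both equalities are therefore Pythagoras' theorem.

(b) As $u\downarrow0$, the fields $\sigma(Y^w:w\ge u)$ increase to $\sigma(Y,B)$. Martingale convergence gives $s_u(X_t,Y^u,t)\to s_0(X_t,Y,t)$ in $L^2$. The squared distance is at most $\mathbb E|D_t|^2=d/t$, so $\mathcal A\to0$ by dominated convergence.

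Now fix $x$ and $t$. Put $k=e^{-|X-x|^2/2t}$ and $k_u=\mathbb E[k\mid Y^u]\in(0,1]$. Then
$$s_u(x,Y^u,t)=\frac{\mathbb E[k(X-x)\mid Y^u]}{t\,k_u}$$
is a ratio of bounded martingales, and it converges almost surely to $s_0(x,Y,t)$. As in [20], Jensen's inequality under the conditional law reweighted by $k/k_u$ gives
$$\tfrac t2|s_u(x,Y^u,t)|^2\le\ln(1/k_u).$$
Optional stopping gives $\mathbb E[k_0\mathbf 1\{\inf_{u\le1}k_u<\eta\}]\le\eta$. Taking $\eta=e^{-r}$ and integrating over $r>0$, we obtain
$$\mathbb E\Big[k_0\sup_{u\le1}\ln(1/k_u)\Big]\le1.$$
Since $k_0$ is a positive function of $Y$, the supremum is integrable given $Y=y$ for almost every $y$. Dominated convergence finishes the proof. ∎

*Proof of Corollary 1.* This is the usual sieve argument. The part of the sample loss that depends on $s$ is a fixed multiple of $|s|^2-2s\cdot D_t$. It is sub-Gaussian with constant $O(b_n^2)$, uniformly in the schedule. The maximal inequality gives
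$$\mathbb E\mathcal L(\hat s_n)\le\min_{\mathcal S_n}\mathcal L+O\Big(b_n^2\sqrt{\ln(2|\mathcal S_n|)/n}\Big).$$
For a fixed $s\in\bigcup_n\mathcal S_n$, the middle expression in Theorem 1(a) tends to $\|(s-s_0)(X_t,Y,t)\|_*^2$ by dominated convergence. By density, this limit can be made arbitrarily small. Hence $\mathbb E[\mathcal E(\hat s_n)+\mathcal A]\to0$.

Finally, $\|\bar s-s_0\|_*^2\le\mathcal E(s)+\mathcal A$ by Jensen's inequality, so Lemma 2 gives the second claim. ∎

### A.3. Upper bound for the diffused condition

*Proof of Theorem 2.* For $u>0$, let $p(x,y)=\mathbb E[\varphi_t(x-X)\varphi_u(y-Y)]$ be the density of $(X_t,Y^u)$. Assumption 1 gives
$$g_u:=\nabla_y\ln p=\mathbb E[S\mid X_t=x,Y^u=y],\qquad h_u:=\frac{\Delta_yp}{p}=\mathbb E[H\mid X_t=x,Y^u=y].$$
Below, a function with subscript $u$ is evaluated at $(X_t,Y^u,t)$.

**The mean square error.** Apply Lemma 1 with $(Y,B,X_t,D_t)$ in place of $(X,W,V,G)$, and let $a\downarrow0$. This yields
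$$\mathbb E|s_w-s_0|^2=\int_0^w\mathbb E|\nabla_ys_u|^2du\le d/t. \tag{2}$$
The matrices $\nabla_ys_u$ and $\nabla_xg_u$ are transposes of each other, as both consist of the mixed derivatives of $\ln p$. Lemma 1 with $V=Y^u$ and $G=S$ therefore gives
$$\mathcal A\le\frac12\int_0^{\sigma^2}\int_{t_0}^T\mathbb E|\nabla_xg_u|^2\,dt\,du\le\frac{\sigma^2}2\mathbb E|S|^2.$$

**The mean error.** From $\partial_up=\frac12\Delta_yp$ we get $(\partial_u+\frac12\Delta_y)\ln p=h_u-\frac12|g_u|^2$. Differentiating in $x$,
$$(\partial_u+\tfrac12\Delta_y)s_u=\Gamma_u:=\nabla_xh_u-\nabla_x\tfrac12|g_u|^2.$$
Lemma 1 with $V=Y^u$, applied to $G=H$ and to $G=S$, shows that
$$\|\Gamma_u\|_*\le C_0:=\tfrac1{\sqrt2}\big(\|H\|_2+\|S\|_4^2/\sqrt6\big).$$

Fix $t$ and apply Itô's formula to $s_u(X_t,Y^u,t)$, forward in $u$. By (2), the stochastic integral is square-integrable down to $u=0$, so it has mean zero given $(X_t,Y)$. The drift is square-integrable for almost every $t$. For these $t$,
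$$\mathbb E[s_{v(t)}\mid X_t,Y]-s_0=\int_0^{v(t)}\mathbb E[\Gamma_u\mid X_t,Y]\,du.$$
Jensen's and Minkowski's inequalities now give
$$\|(\bar s-s_0)(X_t,Y,t)\|_*\le\sqrt{\mathcal E(s)}+\sigma^2C_0.$$

**The sampling error.** By Lemma 2 and Theorem 1(a),
$$\operatorname{Err}(s)\le\iota+\sqrt{\mathcal E/2}+\mathcal E+\frac{\sigma^2}2\Big(\|H\|_2+\frac{\|S\|_4^2}{\sqrt6}+\mathbb E|S|^2\Big).$$
We may assume $\mathcal E\le1$, and then $\sqrt{\mathcal E/2}+\mathcal E\le2\sqrt{\mathcal E}$. Since $\mathbb E|S|^2\le\|S\|_4^2$, the general bound follows. On $\mathcal G(m,\tau)$, the bracket equals
$$\tau^{-2}\Big(\sqrt{2m}+\sqrt{m(m+2)/6}+m\Big)\le4m/\tau^2.\qquad∎$$

### A.4. Lower bound for the diffused condition

We need two standard facts: the truncation bound behind soft covering [21], and the detection threshold for orthogonal signals.

**Lemma 3.** *Let $\ell,\ell_1,\dots,\ell_M$ be i.i.d. and nonnegative, with mean one. For $\eta>0$,*
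$$\mathbb E\Big|\frac1M\sum_j\ell_j-1\Big|\le2\mathbb E[\ell\mathbf 1\{\ell>\eta M\}]+\sqrt\eta.$$

*Proof.* The average of the variables $\ell_j\mathbf 1\{\ell_j\le\eta M\}$ has variance at most $\eta$. Bound the centred remainder in $L^1$. ∎

**Lemma 4.** *Fix $t_*>0$ and $c>0$, and let $a^2=2t_*\ln n$. Let $J$ be uniform on a subset of $\{1,\dots,n\}$ of size $M\ge cn$. Let $\nu_t$ be the law of $ae_J+W_t$ in $\mathbb R^n$, where $e_i$ is the standard basis. As $n\to\infty$:*

*(a) if $t>t_*$, then $\mathrm{TV}(\nu_t,\mathcal N(0,tI))\to0$;*

*(b) if $t<t_*$, there are open sets $A$ with $\mathbb P(W_t\in A)\to1$ and $\max_i\mathbb P(ae_i+W_t\in A)\to0$.*

*Proof.* Put $\gamma=a^2/t=2(t_*/t)\ln n$ and $\xi=ax/t$.

(a) The density of $\nu_t$ relative to $\mathcal N(0,tI)$ is the average of $\ell_j=e^{\xi_j-\gamma/2}$ over the subset. For fixed $\eta$,
$$\mathbb E[\ell\mathbf 1\{\ell>\eta M\}]=\mathbb P\big(\mathcal N(\gamma/2,\gamma)>\ln(\eta M)\big)\to0.$$
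Apply Lemma 3 and let $\eta\to0$.

(b) Take $\sqrt{t/t_*}<\theta<1$ and $A=\{\max_i\xi_i<\theta\gamma\}$. The two error probabilities are at most $ne^{-\theta^2\gamma/2}$ and $e^{-(1-\theta)^2\gamma/2}$. ∎

*Proof of Theorem 3.* The upper bound is Theorem 2. For the lower bound, fix $q\in(0,1)$ and $t_*\in(t_0,T)$. Put
$$v_*=v(t_*),\qquad b^2=\tau^2+v_*,\qquad \rho=v_*/b^2.$$

**Step 1: the data.** Let $F$ be uniform on $\{\pm b\}^m$ and let $Y=F+\tau N$. Take $d=n=2^mM$, with coordinates indexed by pairs $i=(f,j)$, where $f\in\{\pm b\}^m$ and $j\le M$. Let $a^2=2t_*\ln n$.

Using an independent coin, set $X=0$ with probability $q$. Otherwise set $X=ae_{(F,J)}$, with $J$ independent and uniform on $\{1,\dots,M\}$. Thus $\mathbb P(X=0\mid Y^u)=q$ for every $u$.

We let $M\to\infty$, which leaves the law of $Y$ unchanged. Lemma 4(a) gives $\iota\to0$. The sets $A$ of Lemma 4(b) at time $t_0$ satisfy $\mathbb P(X_{t_0}\in A\mid Y=y)\to q$.

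Fix $y$, and write
$$\varepsilon=\frac{1-q}n,\qquad \gamma=\frac{a^2}t,\qquad w_i=\varepsilon e^{ax_i/t-\gamma/2},\qquad K_f(z)=2^m\,\mathbb P\big(F=f\mid Y^{v(t)}=y+\sqrt{v(t)}z\big).$$
By Bayes' rule, the exact minimizer averaged over $Z\sim\mathcal N(0,I_m)$ is $\bar s=(a\bar r-x)/t$, where
$$\bar r_{(f,j)}=\mathbb E_Z\frac{w_{(f,j)}K_f(Z)}{q+\sum_{f',j'}w_{(f',j')}K_{f'}(Z)}.$$
Let $\bar Q_y$ be the path law of the sampler with drift $\bar s$. Let $R$ be the law of $W$ run backwards, which corresponds to the score $-x/t$. Both start from $\pi$, so Girsanov's theorem gives
$$\mathrm{KL}(R\|\bar Q_y)=\frac12\sum_i\int_{a^2/T}^{a^2/t_0}\mathbb E_R\,\bar r_i^{\,2}\,d\gamma. \tag{3}$$

**Step 2: the limit of (3).** Let $K_f^*$ denote $K_f$ at $t=t_*$, and let $Z'$ be an independent copy of $Z$. We claim that
$$\limsup_{M\to\infty}\mathrm{KL}(R\|\bar Q_y)\le\alpha(y)\ln\frac1q,\qquad \alpha(y):=2^{-m}\sum_f\mathbb E\sqrt{K_f^*(Z)K_f^*(Z')}. \tag{4}$$

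Under $R$, at a fixed $\gamma$, the $w_i$ are i.i.d. with density
$$\frac{\varepsilon}{w^2\sqrt\gamma}\,\varphi_1(\zeta),\qquad \zeta=\frac{\gamma/2-\ln(w/\varepsilon)}{\sqrt\gamma}.$$
Let $\psi_f(w,\gamma)=\mathbb E_R[\bar r_{(f,1)}^{\,2}\mid w_{(f,1)}=w]$, and set it to zero when $\gamma$ is outside the range in (3). Then $\psi_f\le\min(1,Cw^2)$ with $C=4^m/q^2$.

For $w\le\varepsilon$ we have $\zeta\ge\sqrt\gamma/2$, and hence $\int_0^\infty\gamma^{-1/2}\varphi_1(\zeta)\,d\gamma\le2$. These $w$ contribute $O(\varepsilon)$ to (3). For $w>\varepsilon$, the map $\gamma\mapsto\zeta$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and
$$\gamma^{-1/2}d\gamma=\chi\,d\zeta,\qquad \chi=\frac{2\gamma}{\gamma/2+\ln(w/\varepsilon)}\le4.$$
Since $M\varepsilon=(1-q)2^{-m}$, we obtain
$$\mathrm{KL}(R\|\bar Q_y)=\frac{1-q}{2^{m+1}}\sum_f\int_\varepsilon^\infty\int_{\mathbb R}\frac{\psi_f}{w^2}\,\chi\,\varphi_1(\zeta)\,d\zeta\,dw+O(\varepsilon). \tag{5}$$
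The integrand is dominated by the integrable function $4\min(w^{-2},C)\varphi_1(\zeta)$.

Fix $(w,\zeta)$. As $M\to\infty$, we have $\gamma\sim2\ln n$. Hence $t\to t_*$, $\chi\to2$ and $K_f\to K_f^*$. For any $\eta>0$ and any index $i\ne(f,1)$,
$$\varepsilon^{-1}\mathbb E_R[w_i\mathbf 1\{w_i\le\eta\}]=\Phi\Big(-\zeta+\frac{\ln(\eta/w)}{\sqrt\gamma}\Big)\to\Phi(-\zeta).$$
For each $f'$, consider the sum of these truncated weights over the indices $(f',j')\ne(f,1)$. Its mean tends to $2^{-m}(1-q)\Phi(-\zeta)$, and its variance is at most $\eta$. As $\eta$ is arbitrary, Chebyshev's inequality shows that the untruncated sum is at least $2^{-m}(1-q)\Phi(-\zeta)-o_P(1)$.

Because $\sum_{f'}K_{f'}(z)=2^m$, the denominator in $\bar r_{(f,1)}$ is therefore at least
$$c_\zeta+wK_f(z)-o_P(1),\qquad c_\zeta=q+(1-q)\Phi(-\zeta),$$
uniformly in $z$. Write $K=K_f^*(Z)$ and $K'=K_f^*(Z')$. Bounded convergence and the AM–GM inequality give
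$$\limsup\frac{\psi_f}{w^2}\le\mathbb E\frac{KK'}{(c_\zeta+wK)(c_\zeta+wK')}\le\mathbb E\frac{KK'}{(c_\zeta+w\sqrt{KK'})^2}.$$
The integral of the last expression over $w>0$ is $\mathbb E\sqrt{KK'}/c_\zeta$. Also
$$\int_{\mathbb R}\frac{(1-q)\varphi_1(\zeta)}{c_\zeta}\,d\zeta=\ln\frac1q.$$
The reverse Fatou lemma applied to (5) now proves (4).

**Step 3: the probability of $A$.** Regard $A$ as an event for the endpoint of the path. Data processing gives
$$\mathrm{KL}(R\|\bar Q_y)\ge R(A)\ln\frac{R(A)}{\bar Q_y(A)}+R(A^c)\ln R(A^c).$$
Since $R(A)\to1$, (4) implies $\liminf\bar Q_y(A)\ge q^{\alpha(y)}$.

Next fix $M$, and use fresh draws on a grid of mesh $h$. Couple (1) with the averaged process $\bar x$ through the same starting point and Brownian motion. Given $\bar x$, the time integral of $s(\bar x_t,\hat y_t,t)-\bar s(\bar x_t,y,t)$ over any interval is a sum of independent centred terms. Each term is bounded by $2a/t_0$ times the length of its cell, so the sum is $O(\sqrt h)$ in $L^2$. By Gronwall's inequality, the outputs converge in $L^1$ as $h\to0$.

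As $A$ is open, the lower limit of its probability under (1) is at least $\bar Q_y(A)$. Its true probability tends to $q$. Let $h\to0$ and then $M\to\infty$. Fatou's lemma and Jensen's inequality give
$$\operatorname{Bias}(m,\tau,v)\ge q^{\mathbb E\alpha(Y)}-q. \tag{6}$$

**Step 4: the exponent.** The coordinates of $(F,Y)$ are independent, so $\mathbb E\alpha(Y)$ is the $m$-th power of its value for $m=1$. In that case, put $u=(Y+\sqrt{v_*}Z)/b$ and define $u'$ likewise from $Z'$. The posterior probabilities of $F=\pm b$ are $e^{\pm u}/(2\cosh u)$. With $\mu=(u+u')/2$ and $\nu=(u-u')/2$, the quantity to be averaged is
$$\frac{\cosh\mu}{\sqrt{\cosh u\cosh u'}}=\Big(1+\frac{\sinh^2\nu}{\cosh^2\mu}\Big)^{-1/2}.$$
Here $\nu\sim\mathcal N(0,\rho/2)$ is independent of $\mu\sim\pm1+\mathcal N(0,1-\rho/2)$. The event $\{|\mu|\le1,\ \nu^2\ge\rho/2\}$ has probability at least $0.47\cdot0.31$. On this event, the displayed quantity is at most
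$$\Big(1+\frac{\rho}{2\cosh^21}\Big)^{-1/2}\le1-0.09\rho,$$
by convexity in $\rho\in[0,1]$. Hence $\mathbb E\alpha(Y)\le e^{-m\rho/80}$ for general $m$.

Choose $t_*$ so that $v_*$ approaches $\sigma^2$. Then (6) gives, for every $q\in(0,1)$,
$$\operatorname{Bias}(m,\tau,v)\ge q^{\alpha_0}-q,\qquad \alpha_0=\exp\Big(-\frac{m\sigma^2}{80(\tau^2+\sigma^2)}\Big).$$
With $q=1/e$, this is at least $(1-\alpha_0)/e$. Since $m\sigma^2/(\tau^2+\sigma^2)\ge\frac12\min(1,m\sigma^2/\tau^2)$, the constant $1/500$ follows. With $q=\alpha_0\to0$, the bound tends to one. ∎

### A.5. Upper bound for the clean condition

*Proof of Theorem 4.* Rescale $Y$ so that $\tau=1$, and put $\delta=\sqrt m\,\sigma^2\le1/4$. Let $L_u=\varphi_{1+u}(N)/\varphi_1(N)$. A Gaussian integral gives $\mathbb E L_uL_w=(1-uw)^{-m/2}$. Differentiating in both variables, we get for $u\le\sigma^2$
$$\mathbb E(\partial_uL_u)^2=\frac m2\Big(1+\frac{mu^2}2\Big)(1-u^2)^{-m/2-2}\le\frac m2\cdot\frac{33}{32}\cdot\frac{32}{27}\le m.$$
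Thus $\Lambda=\int_0^{\sigma^2}|\partial_uL_u|\,du$ satisfies $\|\Lambda\|_2\le\delta$, and $|L_u-1|\le\Lambda$ for all $u\le\sigma^2$.

The ratio of the densities of $(X_t,Y^u)$ and $(X_t,Y)$ is
$$R_u(x,y,t)=\mathbb E[L_u\mid X_t=x,Y=y].$$
Consequently $s_u-s_0=\nabla_xR_u/R_u$ as functions of $(x,y,t)$. In the rest of this proof, all functions are evaluated at $(X_t,Y,t)$. Lemma 1 with $V=Y$ and $G=\partial_uL_u$ gives
$$\|\nabla_xR_{v(t)}\|_*\le\int_0^{\sigma^2}\|\nabla_x\partial_uR_u\|_*\,du\le\delta/\sqrt2.$$

The process $\lambda_t=\mathbb E[\Lambda\mid X_t,Y]$ is a martingale as $t$ decreases. By Bayes' rule, it is a continuous function of $(X_t,Y,t)$. Stop the reverse process the first time that $\lambda_t\ge1/2$. By Doob's inequality, this happens with probability at most $4\delta^2\le\delta$.

Let $I_t$ indicate that the process has not yet stopped. On $\{I_t=1\}$ we have $R_{v(t)}\ge1/2$. Therefore
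$$\|I_t(s_{v(t)}-s_0)\|_*\le\sqrt2\,\delta,\qquad \|I_t(s-s_{v(t)})\|_*^2\le2\big\|R_{v(t)}^{1/2}(s-s_{v(t)})\big\|_*^2=2\mathcal E(s).$$

At a cost of $\iota$, start the sampler from $\mathrm{Law}(X_T|Y)$. By Girsanov's theorem, the mean KL divergence between the stopped true process and the stopped sampler is at most $2(\sqrt{\mathcal E}+\delta)^2$. By Pinsker's inequality, their mean total variation distance is at most $\sqrt{\mathcal E}+\delta$.

Finally, the intersection of any path event with the event of never stopping lies in the stopped $\sigma$-field. So the distance between the full path laws exceeds the stopped distance by at most the true probability of stopping. Hence $\operatorname{Err}^{\rm clean}\le\iota+\sqrt{\mathcal E}+2\delta$. ∎

### A.6. Optimality of the threshold

*Proof of Theorem 5.* Following the idea of wiretap coding [22], we hide a bit that can be read from $Y$ but not from $Y^{\sigma^2/2}$.

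**Step 1: two codebooks.** Put $\kappa_0=\tau^2$ and $\kappa_1=\tau^2+\sigma^2/2$. For $p>0$ and $k\in\{0,1\}$, define
$$\ell_k(c,y)=\frac{\varphi_{\kappa_k}(y-c)}{\varphi_{p+\kappa_k}(y)}.$$
If $c\sim\mathcal N(0,pI)$ and $y\sim\mathcal N(c,\kappa_kI)$, then $\ln\ell_k$ equals $I_k=\frac m2\ln(1+p/\kappa_k)$ plus half the difference of two $\chi^2_m$ variables. It therefore has mean $I_k$ and variance at most $2m$.

As $p\to\infty$, the gap $G=I_0-I_1$ tends to $\frac m2\ln(1+\sigma^2/2\tau^2)$. We may thus choose $p=p(m)$ so that $G/\sqrt m\to\infty$. Put $M=\lceil e^{I_1+G/2}\rceil$ and $\eta=e^{-G/4}$. Draw independent codebooks $\mathcal C_0,\mathcal C_1$, each of $M$ i.i.d. points from $\mathcal N(0,pI)$. Let $\mu_0,\mu_1$ be their empirical measures.

Apply Lemma 3 for each $y$, and integrate against $\varphi_{p+\kappa_1}(y)$. With Chebyshev's inequality, this gives
$$\mathbb E\|\mu_i*\varphi_{\kappa_1}-\varphi_{p+\kappa_1}\|_{L^1}\le2\,\mathbb P(\ln\ell_1>I_1+G/4)+\sqrt\eta\to0.$$
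Next consider the set $\{y:\max_{c\in\mathcal C_0}\ell_0(c,y)>M/\eta\}$. Its expected mass under $\mu_0*\varphi_{\kappa_0}$ tends to one, because $\ln(M/\eta)\le I_0-G/4+\ln2$. Its expected mass under $\mu_1*\varphi_{\kappa_0}$ is at most $\eta$, by Markov's inequality and a union bound. We can therefore fix codebooks with
$$\mathrm{TV}(\mu_0*\varphi_{\kappa_0},\mu_1*\varphi_{\kappa_0})\to1,\qquad \mathrm{TV}(\mu_0*\varphi_{\kappa_1},\mu_1*\varphi_{\kappa_1})\to0. \tag{7}$$

**Step 2: the two laws.** Choose $t_0<t_1<t_*<t_2<T$ with $v\ge\sigma^2/2$ on $[t_1,t_2]$. Let $\beta$ be a uniform bit, and let $X=\beta ae_J\in\mathbb R^n$. Here $a^2=2t_*\ln n$, and $J$ is independent and uniform on $\{1,\dots,n\}$. Under $P_i$, draw $F$ from $\mu_{\beta\oplus i}$, independently of $J$ given $\beta$. The two laws have the same $X$-marginal and the same $Y$-marginal. Take $s=\nabla_x\ln p_{X_t}$, which is a network that ignores $y$.

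The mutual information between a uniform bit and an observation tends to $0$ if the total variation distance between the two conditional laws tends to $0$. It tends to $\ln2$ if that distance tends to $1$. By Lemma 4, we can choose $n=n(m)$ so large that
$$\iota\to0,\qquad I(X_{t_2};\beta)\to0,\qquad I(X_{t_1};\beta)\to\ln2,$$
and so that $X_{t_0}$ determines $\beta$ with probability tending to one.

**Step 3: the loss.** For bounded $X$, with $(X,V)$ independent of $W$, the I-MMSE identity [23] states that
$$-\frac d{dt}I(X;X_t\mid V)=\frac1{2t^2}\mathbb E\big|X-\mathbb E[X\mid X_t,V]\big|^2.$$
Subtracting this from the same identity for constant $V$ gives, for $t'<t''$,
$$\frac12\int_{t'}^{t''}\mathbb E\big|\mathbb E[D_t\mid X_t,V]-\mathbb E[D_t\mid X_t]\big|^2dt=I(X_{t'};V)-I(X_{t''};V).$$
The integrand of $\mathcal E(s)$ has this form with $V=Y^{v(t)}$. By conditional Jensen, it can only increase if we replace $V$ by $Y^{\sigma^2/2}$ on $[t_1,t_2]$, and by $\beta$ elsewhere. Using data processing and (7), we find under either law that
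$$\mathcal E(s)\le I(\beta;Y^{\sigma^2/2})+I(X_{t_2};\beta)+\ln2-I(X_{t_1};\beta)\to0.$$

**Step 4: the posteriors.** By (7), a single decoder recovers $\beta\oplus i$ from $Y$ under both laws, with probability tending to one. Another recovers $\beta$ from $X_{t_0}$. The two decoders agree with probability tending to one under $P_0$, and with probability tending to zero under $P_1$. Hence the joint laws of $(X_{t_0},Y)$ have total variation distance tending to one.

Their $Y$-marginals coincide, so this distance equals the mean distance between the posteriors. The last assertion follows from the triangle inequality. ∎
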